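# Optimal Rejection of Matched Uncertainty in Switched Linear Systems with Mode Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** $\mathcal L_1$ adaptive control of switched linear systems has been analyzed under a dwell time, with switches placed at sampling instants. This paper determines what any sampled-data controller can achieve if it knows the mode $p$ seconds ahead. The ideal system is assumed uniformly exponentially stable, the uncertainty is matched, and the unknown input gain lies in a compact convex set of nonsingular matrices. First, for small sampling time $T_s$ and any $p$ between one sample and the time constant of the ideal system, we construct a controller with bounded input and tracking error $O(T_s/\sqrt p)$. The bound is uniform over bounded measurable input matrices, with no dwell time, synchronization or rank condition. A fixed preview therefore gives error $O(T_s)$, however fast the system switches. Second, no controller improves on the order $T_s/\sqrt p$ if the input matrices fill a convex set whose ranges span more than twice the number of inputs, and switching every $p$ seconds is allowed. Finally, for a three-state example, the largest tolerable parametric uncertainty has order $\sqrt p/T_s$.

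## I. Introduction

Controllers that estimate and cancel uncertainty are usually designed around a fixed nominal model. When that model changes in flight, the controller must follow a switched system. Snyder, Zhao and Hovakimyan [1] extended $\mathcal L_1$ adaptive control to this setting, building on [2]. They bound the distance between the closed loop and a filtered reference system by a multiple of the sampling time $T_s$. Their result requires a dwell time, switches at sampling instants, input matrices of full column rank, and a diagonally dominant input gain. The related theory for parameter-varying systems [3] requires a Lipschitz input matrix and a bounded rate of parameter variation.

These restrictions reflect a real difficulty. A disturbance acts for one sample before it is detected. If the input matrix changes in the meantime, the resulting error may point in a direction that the input no longer reaches. In [1] the switching instants are scheduled beforehand, which suggests a question: how much is gained if the upcoming modes are also known?

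Mode preview has been studied through matrix inequalities for quadratic performance [4] and through invariant sets for safety [5]. For time-invariant systems, [6] quantifies the value of previewing the disturbance. These works treat a given discrete-time system. Our question requires a bound that is uniform over all sequences of input matrices and over the number $p/T_s$ of previewed samples. We know of no earlier bound of this kind. Limits of sampled-data feedback without switching were studied in [7].

**Statement of Contributions.** Under Assumptions 1 and 2 below, and for a preview no longer than the time constant of the ideal system, this paper provides

1. a controller whose distance from the ideal system is $O(T_s/\sqrt p)$ for small $T_s$, with none of the four restrictions of [1] listed above (Theorem 1);
2. a matching lower bound for all controllers, when the input matrices fill a convex set whose ranges span more than $2m$ dimensions, $m$ being the number of inputs, and switching every $p$ seconds is allowed (Theorem 2); and
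3. an example in which $\sqrt p/T_s$ is the exact order of the tolerable parametric uncertainty (Proposition 1).

The main step is a new inequality for convex bodies (Lemma 2). It follows Paes Leme and Schneider [8] in charging the width of a cut to a decrease of intrinsic volumes, and it uses their cone lemma. Their potential involves roots of intrinsic volumes and is designed for sets that only shrink. Our sets also grow, so we need a potential that is Lipschitz as well.

Section II gives an overview of the argument. Section III presents the controller and its analysis, Section IV proves the lower bound, and Section V contains examples.

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball. The support function of a set $Z$ is $h_Z(b)=\sup_{y\in Z}b^\top y$.

## II. Overview of the approach

The difficulty is already present in the game
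$$y_{k+1}=y_k+b_k(u_k+f_k),\qquad y_0=0\in\mathbb R^n,\quad \|b_k\|\le1,\quad |f_k|\le 1,$$
where the controller chooses $u_k$ before seeing $f_k$. Suppose $n\ge2$ and $b_k$ is revealed only at step $k$. The opponent can choose a unit vector $b_k\perp y_k$ and force $\|y_N\|\ge\sqrt N$, as in Spencer's balancing game [9].

Now suppose the vectors $b_k$ are known in advance. The offline balancing theorem of Bárány and Grinberg [10] does not apply, because the $f_k$ remain unknown. Nevertheless, we show that for any $U>1$, inputs $|u_k|\le U$ can keep $y_k$ in a ball whose radius depends only on $n$ and $U$.

The proof is by duality. A certificate that the controller fails yields a sequence of convex bodies that are alternately cut and inflated. The certificate's value is at most a multiple of the total width of the cuts, and Lemma 2 bounds this width by the total inflation. The controller solves one such game on each preview window, and a leaky integrator joins the windows.

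## III. Control with preview for uncertain switched linear systems

### A. Problem Formulation

As in [1], consider the plant and the ideal system
$$
\begin{aligned}
\dot x&=A_\sigma x+B_\sigma\big(\omega(t)u+\theta^\top(t)x+d(t)\big),& x(0)&=x_0,\\
\dot x_{\rm id}&=A_\sigma x_{\rm id}+B_\sigma u_{\rm id},& x_{\rm id}(0)&=x_0,
\end{aligned}\tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The feedforward input $u_{\rm id}$ is known. The switching signal $\sigma$ belongs to a class $\Sigma$ for which $A_{\sigma(t)}$ and $B_{\sigma(t)}$ are measurable in $t$. The set of modes may be infinite.

**Assumption 1.** All modes satisfy $\|A_i\|\le D_A$ and $\|B_i\|_F\le D_B$, and $\|u_{\rm id}\|\le D_r$. The uncertainties are arbitrary measurable functions with $\|\theta(t)\|\le D_\theta$, $\|d(t)\|\le D_d$ and $\omega(t)\in\Omega$. Here $\Omega$ is a compact convex set of nonsingular matrices containing $\mathbb I_m$.

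**Assumption 2.** There are $M\ge1$ and $\lambda>0$ such that, for every $\sigma\in\Sigma$, the transition matrix of $A_{\sigma(t)}$ satisfies $\|\Psi(t,s)\|\le Me^{-\lambda(t-s)}$ for $t\ge s$.

*Remark 1.* The Lyapunov and dwell-time conditions of [1, Assumption 2] imply Assumption 2. If the $A_i$ have a common quadratic Lyapunov function with a uniform decay rate, then $\Sigma$ may contain all measurable signals.

Let $t_k=kT_s$ and $p=NT_s$ for an integer $N\ge1$, and assume throughout that
$$\nu\triangleq\lambda p\le1 .$$
A *controller with preview $p$* is any deterministic rule that selects an integrable input on $[t_k,t_{k+1})$ from the samples $x(t_0),\dots,x(t_k)$ and from $\sigma$ on $[0,t_k+p)$. When switches occur at sampling instants, $p=T_s$ means knowing only the current mode, as in [1]. The *worst-case error* of a controller is the supremum of $\|x(t)-x_{\rm id}(t)\|$ over time, over $\Sigma$, and over the uncertainties.

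The error $e=x-x_{\rm id}$ satisfies
$$\dot e=A_\sigma e+B_\sigma(\omega u+f),\qquad f\triangleq\theta^\top x+d-u_{\rm id},\qquad e(0)=0. \tag{2}$$
Since $\|x_{\rm id}\|\le D_x\triangleq M\|x_0\|+MD_BD_r/\lambda$, we have
$$\|f\|\le F_0+D_\theta\|e\|,\qquad F_0\triangleq D_\theta D_x+D_d+D_r. \tag{3}$$

### B. Control architecture

Let $\underline\omega$ and $\bar\omega$ be the smallest and largest singular values attained on $\Omega$. Fix any $F>F_0$ and any input bound $U>F/\underline\omega$. The ratio $F/\underline\omega$ is the amplitude needed merely to cancel every constant $f$ of norm $F$. Define
$$\eta=\underline\omega U-F,\qquad S=\bar\omega U+F,\qquad L=S^2/\eta,\qquad \rho=\sqrt{1-\eta^2/S^2}\in(0,1),$$
$$R=21\,n^2(n+1)^2\frac{\rho L}{(1-\rho)^n}\,MD_BT_s. \tag{4}$$

**Increment measurement:** For $t\in[t_k,t_{k+1})$ put $G(t)=\Psi(t_{k+1},t)B_{\sigma(t)}$, so that $\|G(t)\|_F\le MD_B$. Writing $w=(\omega,f)$, we obtain from (2)
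$$e(t_{k+1})-\Psi(t_{k+1},t_k)e(t_k)=g_k(u,w)\triangleq\int_{t_k}^{t_{k+1}}G(\omega u+f)\,dt. \tag{5}$$
The left side is available at time $t_{k+1}$.

**Integrators:** Divide time into blocks $[jp,(j+1)p)$. An inner sum $y$ restarts from zero in each block and accumulates the increments (5). It plays the role of an integral sliding variable [11]. If $y^{(j)}$ is its value at the end of block $j$, the outer integrator is updated by
$$z_{j+1}=(1-\nu)\big(z_j+y^{(j)}\big),\qquad z_0=0. \tag{6}$$

**Control law:** At the start of block $j$, the function $G$ is known on the whole block. Number the samples of the block $k=0,\dots,N-1$. On sample $k$, let $\mathcal U_k$ be the set of measurable inputs with $\|u\|\le U$. Let $\mathcal W_k$ be the set of measurable pairs $w$ with $\omega\in\Omega$ and $\|f\|\le F$. Following the target-tube recursion of Bertsekas and Rhodes [12], define
$$
\begin{aligned}
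\mathcal K_N&=\{y\in R\mathbb B:\ z_j^\top y\le0\},\\
\mathcal K_k&=\{y\in R\mathbb B:\ \exists u\in\mathcal U_k\ \ \forall w\in\mathcal W_k,\ \ y+g_k(u,w)\in\mathcal K_{k+1}\}.
\end{aligned}\tag{7}
$$
If the inner sum $y_k$ belongs to $\mathcal K_k$, apply an input $u$ that certifies this membership. Otherwise apply $u=0$.

### C. Stability and performance analysis

The central claim is that $0\in\mathcal K_0$, although $R$ depends neither on $N$ nor on how $G$ varies. We first record a consequence of the choice of $U$.

**Lemma 1.** *There is a continuous map $q\mapsto u^\star(q)$ from the unit sphere of $\mathbb R^m$ to $U\mathbb B$ such that*
$$\|\omega u^\star(q)+f+Lq\|\le\rho L\qquad\text{for all }\omega\in\Omega,\ \|f\|\le F. \tag{8}$$

*Proof.* Let $\pi(q)$ be the point of least norm in the compact convex set $\{\omega^\top q:\omega\in\Omega\}$. It depends continuously on $q$. It satisfies $\|\pi(q)\|\ge\underline\omega$ and $q^\top\omega\,\pi(q)\ge\|\pi(q)\|^2$ for all $\omega\in\Omega$.

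Set $u^\star=-U\pi/\|\pi\|$. The vector $s=\omega u^\star+f$ then satisfies $\|s\|\le S$ and $q^\top s\le-\eta$. Hence
$$\|s+Lq\|^2\le S^2-2L\eta+L^2=\rho^2L^2.\qquad\square$$

#### 1. A potential for convex bodies

The intrinsic volumes $V_0,\dots,V_n$ of a nonempty compact convex set $Z\subset\mathbb R^n$ are defined by Steiner's formula
$$\operatorname{vol}(Z+t\mathbb B)=\sum_{r=0}^n\kappa_{n-r}V_r(Z)\,t^{n-r},$$
where $\kappa_i$ is the volume of the $i$-dimensional unit ball. We set $V_{n+1}=0$ and use the following published facts.

- **(P1)** [13] Each $V_r$ is continuous, monotone under inclusion, invariant under isometries, and homogeneous of degree $r$. It is a polynomial in the coefficients of a nonnegative Minkowski combination. Also $V_0=1$, and $V_r(Z)>0$ exactly when $r\le\dim Z$.
- **(P2)** [13] If $Z\cup Z'$ is convex, then $V_r(Z\cup Z')+V_r(Z\cap Z')=V_r(Z)+V_r(Z')$.
- **(P3)** [14] For $r\ge1$, $V_{r-1}V_{r+1}\le\frac r{r+1}V_r^2$.
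- **(P4)** [8, Lemma 13] A cone of height $h$ over a compact convex set $E$ lying in a hyperplane has $r$th intrinsic volume at least $hV_{r-1}(E)/r$, for $1\le r\le n$.

Define the potential
$$\Phi(Z)=\sum_{r=1}^{\dim Z}\frac{V_r(Z)}{V_{r-1}(Z)} .$$

**Lemma 2.** *Let $Z\subset Z'$ be origin-symmetric compact convex sets in $\mathbb R^n$. Then $\Phi(Z)\le\Phi(Z')$. Moreover, for $t\ge0$, $\rho\in(0,1)$ and $b\in\mathbb R^n$,*
$$\Phi(Z+t\mathbb B)\le\Phi(Z)+n(n+1)t, \tag{9}$$
$$\rho\,h_{Z'}(b)-h_Z(b)\le\frac{8n(n+1)\rho}{(1-\rho)^n}\,\|b\|\,\big(\Phi(Z')-\Phi(Z)\big). \tag{10}$$

*Proof.* We have $\Phi(Z+t\mathbb B)\to\Phi(Z)$ as $t\downarrow0$. Indeed, the terms with $r\le\dim Z$ converge by continuity, the next term tends to zero, and the later ones are smaller by (P3). We may therefore assume that both sets have nonempty interior.

Along an increasing family of such sets with differentiable intrinsic volumes,
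$$\dot\Phi=\sum_{r=1}^n\frac{\dot V_r}{V_{r-1}}\Big(1-\frac{V_{r-1}V_{r+1}}{V_r^2}\Big).$$
By (P3), the bracket lies in $[\frac1{r+1},1]$. For the family $Z+t\mathbb B$, Steiner's formula gives
$$\dot V_r=(n-r+1)\frac{\kappa_{n-r+1}}{\kappa_{n-r}}V_{r-1}\le2(n-r+1)V_{r-1}.$$
Summing over $r$ proves (9). For the family $(1-t)Z+tZ'$, integration over $[0,1]$ gives
$$\Phi(Z')-\Phi(Z)\ge\sum_{r=1}^n\frac{V_r(Z')-V_r(Z)}{(r+1)V_{r-1}(Z')}\ge0, \tag{11}$$
and every term of the sum is nonnegative.

To prove (10), let $\|b\|=1$ and $h=h_{Z'}(b)$. We may assume $h_Z(b)\le\rho h$, since otherwise the left side is negative. Consider the cap and its base,
$$Q=Z'\cap\{b^\top y\ge\rho h\},\qquad E=Z'\cap\{b^\top y=\rho h\}.$$
The set $Z$ lies in $Z'\cap\{b^\top y\le\rho h\}$. Hence (P2) gives, for every $r$,
$$V_r(Z')-V_r(Z)\ge V_r(Q)-V_r(E).$$

Let $r$ be the least index with $V_r(E)\le V_r(Q)/2$. Since $V_0=1$ and $V_n(E)=0$, we have $1\le r\le n$. The cap contains a cone of height $(1-\rho)h$ over $E$. By (P4) and the minimality of $r$,
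$$V_r(Q)-V_r(E)\ge\frac{V_r(Q)}2\ge\frac{(1-\rho)h}{2r}V_{r-1}(E)\ge\frac{(1-\rho)h}{4r}V_{r-1}(Q).$$

Choose $y^\star\in Z'$ with $b^\top y^\star=h$, and put $Z'_+=Z'\cap\{b^\top y\ge0\}$. Then $Q\supset\rho y^\star+(1-\rho)Z'_+$. Symmetry and (P2) give $V_{r-1}(Z'_+)\ge V_{r-1}(Z')/2$. Therefore
$$V_r(Z')-V_r(Z)\ge\frac{(1-\rho)^rh}{8r}V_{r-1}(Z').$$
Substituting in (11) yields
$$\Phi(Z')-\Phi(Z)\ge\frac{(1-\rho)^nh}{8n(n+1)}.$$
The left side of (10) is at most $\rho h$, so (10) follows. $\square$

#### 2. Feasibility of the control law

**Lemma 3.** *For every $N$, every $z=z_j\in\mathbb R^n$, and every measurable $G$ with $\|G\|_F\le MD_B$, the sets (7) satisfy $0\in\mathcal K_0$.*

*Proof.* Call a sequence $v=(w_0,\dots,w_{k-1})$, with $w_i\in\mathcal W_i$, a node of level $k$. Nodes of level $N$ are leaves. A *plan* assigns an input $u_v\in\mathcal U_k$ to each node of level $k<N$. It determines states by
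$$y_\emptyset=0,\qquad y_{vw}=y_v+g_k(u_v,w).$$
Call the plan feasible if $\|y_v\|\le R$ at all nodes and $z^\top y_v\le0$ at all leaves. For a feasible plan, backward induction shows that $y_v\in\mathcal K_k$ at level $k$. It therefore suffices to find a feasible plan.

Each $\mathcal U_k$ is weakly compact in $L^2$, and each constraint is closed in the product topology. By Tychonoff's theorem, it suffices to treat the case in which each $\mathcal W_k$ is replaced by a nonempty finite subset. Suppose that such a finite tree has no feasible plan.

*Separation.* As the plan varies, the tuple of all states $y_v$ and all leaf values $z^\top y_v$ ranges over a compact convex set. This set is disjoint from the closed convex set defined by the constraints. Strict separation gives vectors $a_v$, with $a_\emptyset=0$, and numbers $\mu_v\ge0$ such that every plan satisfies
$$\Lambda\triangleq\sum_va_v^\top y_v+\sum_{v\text{ leaf}}\mu_vz^\top y_v>R\alpha,\qquad\alpha\triangleq\sum_v\|a_v\|. \tag{12}$$
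Put $\ell_v=a_v+\mu_vz$ at leaves. At the other nodes put $\ell_v^+=\sum_w\ell_{vw}$ and $\ell_v=a_v+\ell_v^+$. Collecting the coefficient of each increment gives
$$\Lambda=\sum_{k=0}^{N-1}\ \sum_{v\text{ of level }k}\ \sum_w\ell_{vw}^\top\,g_k(u_v,w). \tag{13}$$

*The associated convex sets.* Define the Minkowski sums of segments
$$Z_k=\sum_{v\text{ of level }k}[-\ell_v,\ell_v],\qquad Z_k^+=\sum_{v\text{ of level }k}[-\ell_v^+,\ell_v^+].$$
Let $\alpha_k$ be the sum of $\|a_v\|$ over level $k$. The triangle inequality for support functions gives
$$Z_k^+\subset Z_{k+1},\qquad Z_k\subset Z_k^++\alpha_k\mathbb B\qquad(k<N).$$
With $\mu=\sum_v\mu_v$, we also have $Z_N\subset[-\mu z,\mu z]+\alpha_N\mathbb B$ and $\ell_\emptyset^+=\mu z+\sum_va_v$. Consequently,
$$Z_N\subset Z_0^++(\alpha+\alpha_N)\mathbb B.$$
Monotonicity of $\Phi$ and (9) now yield
$$
\begin{aligned}
\sum_{k=0}^{N-1}\big(\Phi(Z_{k+1})-\Phi(Z_k^+)\big)
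&=\Phi(Z_N)-\Phi(Z_0^+)+\sum_{k=1}^{N-1}\big(\Phi(Z_k)-\Phi(Z_k^+)\big)\\
&\le2n(n+1)\alpha .
\end{aligned}\tag{14}
$$

*A plan that violates (12).* Let $q_v(t)$ be the unit vector in the direction of $G(t)^\top\ell_v^+$, or a fixed unit vector when this vanishes. Choose $u_v(t)=u^\star(q_v(t))$, which is measurable. Write $w=(\omega_w,f_w)$. By (8), at each time,
$$
\begin{aligned}
\sum_w\ell_{vw}^\top G(\omega_wu_v+f_w)
&=\sum_w\ell_{vw}^\top G(\omega_wu_v+f_w+Lq_v)-L\|G^\top\ell_v^+\|\\
&\le L\Big(\rho\sum_w\|G^\top\ell_{vw}\|-\|G^\top\ell_v^+\|\Big).
\end{aligned}
$$

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$. Then $\|G^\top\ell\|=\sqrt{\pi/2}\;\mathbb E|\ell^\top G\gamma|$ and $\mathbb E\|G\gamma\|\le MD_B$. Summing the last bound over the nodes of level $k$ therefore gives
$$L\sqrt{\pi/2}\;\mathbb E\big[\rho\,h_{Z_{k+1}}(G\gamma)-h_{Z_k^+}(G\gamma)\big].$$
By (10), this is at most
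$$L\sqrt{\pi/2}\,MD_B\,\frac{8n(n+1)\rho}{(1-\rho)^n}\big(\Phi(Z_{k+1})-\Phi(Z_k^+)\big).$$
Integrate over sample $k$ and sum over $k$. Since $16\sqrt{\pi/2}<21$, relations (4), (13) and (14) give $\Lambda\le R\alpha$. This contradicts (12). $\square$

#### 3. Transient and steady-state performance

Define
$$\delta=M\Big(2+2M+\frac{4D_AM^2}{\lambda}\Big)\frac R{\sqrt{\lambda p}}+MD_BST_s.$$
Then
$$\delta\le C\,\frac{FT_s}{\sqrt{\lambda p}}, \tag{15}$$
where $C$ depends only on $n$, $D_A$, $D_B$, $M$, $\lambda$, $\Omega$ and $U/F$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $T_s\le p\le1/\lambda$, and suppose that $D_\theta\delta<F-F_0$. Then, for every $\sigma\in\Sigma$ and all admissible uncertainties, the controller (5)–(7) ensures*
$$\|x(t)-x_{\rm id}(t)\|\le\delta,\qquad\|u(t)\|\le U\qquad\text{for all }t\ge0 .$$

Since $T_s/\sqrt p\le\sqrt{T_s}$, the hypothesis on $\delta$ holds for all sufficiently small $T_s$, uniformly in $p$.

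*Proof.* The input bound holds by construction. Let $t^\star\in(0,\infty]$ be the first time at which $D_\theta\|e\|=F-F_0$. By (3), $\|f\|\le F$ up to $t^\star$. All estimates below concern times up to $t^\star$.

By Lemma 3 and (7), the inner sum stays in $R\mathbb B$, and $z_j^\top y^{(j)}\le0$. Hence $\|z_j+y^{(j)}\|^2\le\|z_j\|^2+R^2$. Induction in (6) gives
$$\|z_j\|^2\le\frac{(1-\nu)R^2}\nu,\qquad\|z_j+y^{(j)}\|^2\le\frac{R^2}\nu .$$

Return to global sample indices. Let $\zeta_k$ be the sum of the outer integrator and the inner sum at time $t_k$, after any block update. Then
$$\|\zeta_k\|\le2R/\sqrt\nu,\qquad\zeta_{k+1}=\zeta_k+g_k-\chi_k.$$
Here $\chi_k=\nu(z_j+y^{(j)})$ on the last sample of block $j$, and $\chi_k=0$ otherwise. In particular, $\|\chi_k\|\le R\sqrt\nu$.

Put $\xi_k=e(t_k)-\zeta_k$ and $\Psi_k=\Psi(t_{k+1},t_k)$. By (5),
$$\xi_{k+1}=\Psi_k\xi_k+(\Psi_k-\mathbb I)\zeta_k+\chi_k,\qquad\xi_0=0,$$
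and $\|\Psi_k-\mathbb I\|\le D_AMT_s$. We use Assumption 2 and the bound $\sum_{i\ge0}e^{-is}\le2/s$ for $0<s\le1$. Since $\chi_k$ is nonzero at most once per block,
$$\|\xi_k\|\le\frac{2M}{\lambda T_s}\,D_AMT_s\,\frac{2R}{\sqrt\nu}+\frac{2M}\nu R\sqrt\nu .$$
It follows that
$$\|e(t_k)\|\le\Big(2+2M+\frac{4D_AM^2}\lambda\Big)\frac R{\sqrt\nu}.$$
Between samples, $\|e(t)\|\le M\|e(t_k)\|+MD_BST_s\le\delta$. Because $D_\theta\delta<F-F_0$, continuity rules out a finite $t^\star$. $\square$

*Remark 2.* The constant in (15) is exponential in $n$ for general $\Omega$ and $U$. If $\Omega=\{\mathbb I_m\}$ and $U=(n+1)F$, then (8) also holds with $u^\star(q)=-Uq$, $L=U$ and $\rho=1/(n+1)$. The same proof then works with $R=58\,n^2(n+1)^2MD_BFT_s$, which is polynomial in $n$.

To summarize, a preview that stays fixed as $T_s\to0$ gives error $O(T_s)$ relative to the ideal system itself. The input matrix may change arbitrarily often within a sample, and it may lose rank.

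## IV. Limits of performance

Let $\Sigma_p$ be the class of signals that are constant on each interval $[jp,(j+1)p)$. These signals have dwell time at least $p$ and switch only at sampling instants.

**Theorem 2.** *Let Assumption 1 hold. Suppose that the input matrices of the modes form a convex set $\mathcal B$, and that their ranges span a subspace of dimension greater than $2m$. There are constants $c,T_0>0$, depending only on $\mathcal B$, $D_A$ and $\lambda$, with the following property. If $T_s\le T_0$, $T_s\le p\le1/\lambda$ and $\Sigma\supset\Sigma_p$, then every controller with preview $p$ has worst-case error at least*
$$c\,\frac{D_dT_s}{\sqrt{\lambda p}} .$$
*This holds even if the input is unconstrained and it is known that $\omega=\mathbb I_m$ and $\theta=0$.*

*Proof.* We first construct a curve of vectors, each annihilating two input matrices. Fix $B_\ast\in\mathcal B$, and choose $B_0\in\mathcal B$ to maximize $\operatorname{rank}[B_\ast\ B_0]$. This rank is at most $2m$. Hence there are $B_1\in\mathcal B$ and unit vectors $\ell_0$, $\hat d$ with
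$$\ell_0^\top[B_\ast\ B_0]=0,\qquad\ell_0^\top B_1\hat d<0.$$

Put $B(s)=(1-s)B_0+sB_1$. By maximality, $[B_\ast\ B(s)]$ has constant rank for small $s\ge0$. The projection $\ell(s)$ of $\ell_0$ onto the orthogonal complement of its range is therefore smooth. Differentiating $\ell(s)^\top B(s)\hat d=0$ gives
$$\ell'(0)^\top B_0\hat d=-\ell_0^\top B_1\hat d>0.$$
Thus there are positive constants $s_0,\beta,C_1,C_2$ such that, on $[0,s_0]$,
$$\ell(s)^\top[B_\ast\ B(s)]=0,\qquad\ell'(s)^\top B(s)\hat d\ge\beta,\qquad\|\ell\|\le1,\quad\|\ell'\|\le C_1,\quad\|\ell''\|\le C_2 .$$

Consider a controller with finite worst-case error $\varepsilon$, and take $\omega=\mathbb I_m$ and $\theta=0$. Use switching signals made of cycles of length $2p$. The first half of each cycle uses a fixed mode with input matrix $B_\ast$. The second half uses a mode with input matrix $B(s)$, where $s$ may vary between cycles.

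The inputs applied before a cycle begins do not depend on its parameter $s$, because the preview has not yet reached its second half. Let $K\subset\varepsilon\mathbb B$ be the set of all errors that occur at the beginning of a cycle, over all such signals and all disturbances. Put $H(s)=h_K(\ell(s))$. This function is $C_1\varepsilon$-Lipschitz.

Given $y\in K$ and $s\in[0,s_0]$, continue the trajectory leading to $y$ with a cycle of parameter $s$. Set $d=0$ in this cycle, except on its last sample, where $d=\pm D_d\hat d$. The input is the same in both continuations. If $A$ is the state matrix of the second half, their endpoints $y^\pm\in K$ satisfy
$$y^+-y^-=2D_d\int_0^{T_s}e^{At}B(s)\hat d\,dt .$$
For $T_s\le T_0$ with $T_0$ small enough, this gives
$$\ell'(s)^\top(y^+-y^-)\ge\beta D_dT_s.$$
Throughout the cycle $\ell(s)^\top B_\sigma=0$, so (2) also gives
$$\ell(s)^\top y^\pm\ge\ell(s)^\top y-2D_Ap\,\varepsilon.$$

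Let $J=\lceil\nu^{-1/2}\rceil$ and $\Delta=s_0/(J+1)$. Use $H(s\pm\Delta)\ge\ell(s\pm\Delta)^\top y^\pm$, expand $\ell$ about $s$, and take the supremum over $y\in K$. For $s=\Delta,2\Delta,\dots,J\Delta$, we obtain
$$H(s+\Delta)+H(s-\Delta)-2H(s)\ge\beta D_dT_s\Delta-(4D_Ap+C_2\Delta^2)\varepsilon .$$
The left sides telescope, and their sum is at most $2C_1\Delta\varepsilon$. Since $J\Delta\ge s_0/2$, $\Delta\le s_0\sqrt\nu$ and $J\le2/\sqrt\nu$, we conclude that
$$\tfrac12s_0\beta D_dT_s\le\varepsilon\sqrt\nu\,\big(2C_1s_0+8D_A/\lambda+2C_2s_0^2\big).\qquad\square$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with $D_d>0$, let $\mathcal B$ be as in Theorem 2, and let $\Sigma\supset\Sigma_p$. For small $T_s$ and $T_s\le p\le1/\lambda$, the optimal worst-case error lies between two positive constant multiples of $T_s/\sqrt p$. The constants do not depend on $T_s$ or $p$.*

In particular, when the ideal system is stable under arbitrary switching, measurable switching costs only a constant factor more than switching with dwell time $p$.

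## V. Examples

The first two subsections use the system
$$n=3,\quad m=1,\quad A_i=-\mathbb I_3,\quad\mathcal B=\operatorname{conv}\{b_1,b_2,b_3\},\quad x_0=0,\quad u_{\rm id}=0,\quad D_d>0, \tag{16}$$
where $b_1,b_2,b_3$ are the coordinate vectors. Assumption 2 holds for all switching signals with $M=\lambda=1$.

### A. Tolerable parametric uncertainty

**Proposition 1.** *Consider (16) with $T_s\le p\le1$ and $\Sigma\supset\Sigma_p$. There is $c_0>0$, depending only on $\Omega$, such that some controller with preview $p$ has finite worst-case error if $D_\theta<c_0\sqrt p/T_s$. No such controller exists if $D_\theta>160\sqrt p/T_s$.*

*Proof.* Here $F_0=D_d$. The first claim follows from Theorem 1 and (15), with $F=2D_d$ and $U=2F/\underline\omega$.

For the second claim, suppose the worst-case error is finite. Use the cycles from the proof of Theorem 2 with
$$B_\ast=b_3,\qquad B(s)=(1-s)b_1+sb_2,\qquad\ell(s)=sb_1-(1-s)b_2,\qquad s\in[0,1].$$
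Keep $\omega=1$, but now include all admissible $\theta$ in the definition of $K$. Put
$$H(s)=\sup_{y\in K}|\ell(s)^\top y|,\qquad\bar H=\max\{H(0),H(1)\}.$$
Then $\bar H$ is finite, and $H$ is $2\bar H$-Lipschitz. Also $\bar H>0$, since opposite disturbances on the last sample of a cycle give endpoints that differ in the first two coordinates.

During a cycle of parameter $s$, the quantity $\ell(s)^\top x$ decays exactly like $e^{-t}$. Starting from $y\in K$, take $d=0$. Take $\theta=\pm D_\theta\ell(s)$ on the last sample and $\theta=0$ before it. The endpoints satisfy
$$\ell(s)^\top y^\pm=e^{-2p}\ell(s)^\top y,\qquad y^+-y^-=2D_\theta T_se^{-2p}\big(\ell(s)^\top y\big)B(s).$$
Since $\ell$ is affine and $\ell'^\top B(s)=1$, it follows that
$$H(s+\Delta)+H(s-\Delta)-2H(s)\ge2\Gamma H(s),\qquad\Gamma\triangleq e^{-2p}(1+\Delta D_\theta T_s)-1 .$$

Choose $\Delta=1/(4\lceil p^{-1/2}\rceil)$, which lies in $[\sqrt p/8,\sqrt p/4]$. Sum the last inequality over the multiples of $\Delta$ in $(0,1)$. The left sides sum to at most $4\bar H\Delta$. By the Lipschitz bound, $H\ge\bar H/2$ at no fewer than $1/(4\Delta)$ of these points. Hence $\Gamma\le16\Delta^2\le p$. Therefore
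$$1+\Delta D_\theta T_s\le e^{3p}\le1+20p,$$
which gives $D_\theta T_s\le160\sqrt p$. $\square$

### B. Comparison with the $\mathcal L_1$ controller

Retuning the filter of [1] does not give the bound of Theorem 1, even on a known periodic schedule. In (16), take $\omega=1$ and $\theta=0$. Let the input matrix alternate between $b_1$ and $b_2$ every $\tau$ seconds, where $\tau$ is a multiple of $T_s$. Let $d=D_d$ on the last sample before each switch, and $d=0$ otherwise. Initialize the predictor exactly, and at switches either reset it exactly or let it run.

Under the piecewise-constant adaptive law of [1], the prediction error at a sampling instant depends only on the disturbance during the preceding sample. It is therefore zero, except possibly at a switch. There it is parallel to the old input vector and orthogonal to the new one. The estimate of the matched uncertainty is thus always zero, and $u\equiv0$ for every filter started at rest.

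The sum $x_1+x_2$ then obeys $\frac{d}{dt}(x_1+x_2)=-(x_1+x_2)+d$, so
$$\sup_t\|x(t)\|\ge\frac{D_d}{\sqrt2}\,\frac{1-e^{-T_s}}{1-e^{-\tau}} .$$
For $\tau=T_s$ this error does not decrease with $T_s$. With a fixed preview, Theorem 1 gives $O(T_s)$ for every $\tau$.

### C. The span condition

The number $2m$ in Theorem 2 cannot be lowered. Let $n=2m$, $A_i=-\mathbb I$, and $B(s)=[\,s\mathbb I_m\ \ \mathbb I_m]^\top$ for $s\in[0,1]$. Take $\omega=\mathbb I_m$, $\theta=0$ and $u_{\rm id}=0$. Allow switches at every sampling instant, and let $p=2T_s$.

Write $e(t_k)=(e_k',e_k'')$, with both parts in $\mathbb R^m$, and let $s_k$ be the parameter on sample $k$. Put $\varphi_k=e_k'-s_ke_k''$ and $\beta=1-e^{-T_s}$. Then
$$\varphi_{k+1}=e^{-T_s}\varphi_k-(s_{k+1}-s_k)e_{k+1}'' .$$
Apply the constant input
$$u_k=-e^{-T_s}e_k''/\beta+D_d\operatorname{sgn}\big((s_{k+1}-s_k)\varphi_k\big),$$
with signs taken componentwise. Each component of $e_{k+1}''$ has modulus at most $2\beta D_d$. Moreover, the two terms subtracted in the recursion never have opposite signs in any component. By induction, each component of $\varphi_k$ has modulus at most $2\beta D_d$.

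The input is bounded, so the error is $O(T_s)$ at all times. This is of smaller order than $T_s/\sqrt p=\sqrt{T_s/2}$.

## VI. Conclusions

For the switched systems of [1], a preview $p\le1/\lambda$ permits tracking error $O(T_s/\sqrt p)$ at small sampling times, under arbitrary measurable switching that keeps the ideal system uniformly exponentially stable. This order is optimal for convex families whose input ranges span more than $2m$ dimensions, when switching every $p$ seconds is allowed. The lower bound does not apply to the flight-tested inner loop of [1], whose input matrix is constant.

The controller relies on exact state samples and on the set recursion (7). We have not bounded the cost of computing that recursion or established a time-delay margin. These questions, and the best dependence of the constant on $n$, remain open.
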